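\documentclass[letterpaper,onecolumn,journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}[theorem]{Construction}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}[theorem]{Fact}
\newenvironment{proof}{\begin{IEEEproof}}{\end{IEEEproof}}

\newcommand{\PI}{P_{\mathrm{I}}}
\newcommand{\PS}{P_{\mathrm{S}}}
\newcommand{\sv}{\mathbf{s}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Ftwo}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Rateless Message Authentication via Coordinate Selection:\\
Constructions and Key-Length Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
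\maketitle

\begin{abstract}
We study one-time message authentication when the tag length is not fixed in
advance. The key and the tag are streams, and every $t$-bit prefix of the tag
must be hard to forge. The independent selector of Liu and Mahdavifar produces
such a stream from a binary linear code of length $n$, at a cost of $t\log n$
secret selection bits. We ask how many bits $K(t)$ are needed to keep its
guarantee within a factor $1+\eps$ for all $t$ and all encoders, which may
change from one tag bit to the next. For even $n$ and nondecreasing
$K(t)-t=O(\log n)$, we give a Kraft-type condition that is sufficient, and also
necessary up to a constant factor and boundedly many initial terms. In
particular, for tags of up to $T$ bits, with $T$ large and $T/\eps$ polynomial
in $n$, the least possible value of $\max_t(K(t)-t)$ is
$\log n+2\log(T/\eps)+O(1)$. The selector achieving this is drawn at random and
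then published. For any constants $\gamma,\eps>0$, we also construct a
deterministic polynomial-time selector with
$K(t)\leq\log n+(1+\gamma)t+O(1)$ for all $t$. Finally, we consider arbitrary
rateless authentication codes, linear or not, with substitution probability at
most $(1+\eps)2^{-t}$ for all $t\leq T$. For sources of at least $T^3$ bits and
$1/T\leq\eps\leq1$, every such code needs, at some tag length,
$\log\log T-O(1)$ more key bits than the best code designed for that length.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{uthentication} codes protect a message against an adversary of
unlimited computing power, and they pay for this protection with secret key
\cite{gms,simmons,wc}. A $t$-bit tag can always be forged with probability
$2^{-t}$, and coming close to this value takes about $2t$ key bits. In most
short-key constructions, $t$ determines a field size or a code alphabet. Hence,
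it has to be chosen before the key is used.

Liu and Mahdavifar \cite{lm} proposed to obtain all tag lengths from one binary
linear code, so that an existing channel encoder can be reused. In their
\emph{independent selector}, each tag bit is a uniformly chosen coordinate of
the codeword plus a mask bit. If all nonzero codewords have relative weight in
$[(1-\rho)/2,(1+\rho)/2]$, then the substitution probability is at most
$((1+\rho)/2)^t$. This scheme has two useful properties. First, it is
\emph{rateless}: the sender can strengthen a tag that has already been sent by
spending more key and appending more bits. Second, it is \emph{universal}: the
selector knows nothing about the code, and the guarantee holds even if the
encoder or its interleaver changes between tag bits. However, every tag bit
costs $\log n+1$ key bits, where $n$ is the code length.

In this paper, we determine how much key these two properties require. The cost
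per tag bit can be lowered from $\log n+1$ to two, which is optimal, and a
deterministic polynomial-time selector comes arbitrarily close to this rate.
What remains is an additive overhead. We characterize it for universal
selectors, and we show that for long sources every rateless authentication code
has a larger overhead than the best fixed-length codes, by an unbounded amount.

\begin{table}[t]
\centering
\caption{Key bits used by a $t$-bit tag, including the mask, for $l_s$-bit
sources, $t\leq T$, and constant $\eps,\gamma>0$. The selector rows assume a
balanced code of length $n$. The lower bound assumes $l_s\geq T^3$.}
\label{tab:prior}
\footnotesize
\begin{tabular}{lllcc}
\toprule
Construction & Key length & Bound on $2^t\PS$ & Rateless & Explicit\\
\midrule
Toeplitz matrix \cite{mnt} & $2t+l_s-1$ & $1$ & yes & yes\\
Polynomial evaluation \cite{bjks} & $2t$ & $\lceil l_s/t\rceil$ & no & yes\\
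Small-bias matrix \cite{krawczyk,tashma} & $(3+o(1))t+\log l_s$ & $1+\eps$ & no & yes\\
Random code (cf.\ \cite{gn}, Remark~\ref{rem:fixed}) & $2t+\log(l_s+t)+O(1)$ & $1+\eps$ & no & no\\
Independent selector \cite{lm} & $t\lceil\log n\rceil+t$ & $1$ & yes & yes\\
\midrule
\textbf{This paper}, tree, universal & $2t+\log n+2\log T+O(1)$ & $1+\eps$ & yes & no\\
\textbf{This paper}, tree, one code & $2t+\log(l_s+T)+\log T+O(1)$ & $1+\eps$ & yes & no\\
\textbf{This paper}, pooled, universal & $(2+\gamma)t+\log n+O(1)$ & $1+\eps$ & yes & yes\\
\textbf{This paper}, lower bound at some $t$ & $2t+\log l_s+\log\log T-O(1)$ & $1+\eps$ & yes & --\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

Table~\ref{tab:prior} lists the closest constructions. Toeplitz hashing
\cite{mnt} is rateless, but its key is longer than the source. Polynomial
evaluation \cite{bjks} has a short key, but it loses a factor that grows with
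the source length. For one fixed tag length, probabilistic arguments of the kind
used by Gemmell and Naor \cite{gn} give about $2t+\log l_s$ key bits. Among
published explicit constructions for long sources with $\PS=O(2^{-t})$, the
shortest key that we know has $(3+o(1))t+\log l_s$ bits. It comes from drawing a
hash matrix from a small-bias set \cite{nn,krawczyk,tashma,hmz}.

A selector is a sampler that must use exactly $t$ samples and respect events of
probability $2^{-t}$ up to a factor $1+\eps$. Expander walks \cite{aks} and the
averaging samplers of \cite{rvw,xz} lose at least a constant factor in the
randomness or in the number of samples, and we use both as components. Our
deterministic selector combines sampler composition, as in \cite{xz}, with the
recycling of used random bits, which goes back to \cite{iz,nz}. Our lower bounds
use the mixed-norm argument of Littlewood \cite{littlewood} and a multilevel
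form of the positive-definite kernel method \cite{welch,dgs}. Prefix codes, and
thus Kraft's inequality, are known to govern secret sharing with an unknown
number of parties \cite{kny}. Progressive authentication \cite{promac} also
accumulates security over time, but under computational assumptions.

\subsection{Our Contributions}

Let $K(t)$ be the number of selection bits used by the first $t$ tag bits, and
let $D(t)=K(t)-t$. Our main results are as follows:
\begin{itemize}
\item \emph{The key schedule of universal selectors.} For nondecreasing $D$, the
guarantee of the independent selector can be kept within a factor $1+\eps$
whenever $\sum_t\sqrt{n2^{-D(t)}}\leq\eps/4$. For even $n$ and $D=O(\log n)$,
this condition is also necessary, up to a constant factor and boundedly many
initial terms. The necessity uses encoders that change between tag bits.

\item \emph{A deterministic selector.} For constants $\gamma,\eps>0$, one
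polynomial-time selector achieves the factor $1+\eps$ for all encoders and all
$t\geq1$, with $K(t)\leq\log n+(1+\gamma)t+O(1)$.

\item \emph{The cost of being rateless.} Let $l_s\geq T^3$ and
$1/T\leq\eps\leq1$. Among all authentication codes, the overhead needed to serve
every tag length up to $T$ exceeds $\log(l_s/\eps^2)$ by at least
$\log\log T-O(1)$ and at most $\log T+O(1)$ bits. For a single tag length, an
excess of $O(1)$ bits suffices.
\end{itemize}

Section~\ref{sec:prelim} gives the model, and Section~\ref{sec:con} describes
the constructions. In Section~\ref{sec:tree}, we prove the sufficient and the
necessary condition (Theorems~\ref{thm:suff} and~\ref{thm:nec}). Then
Section~\ref{sec:pool} analyzes the deterministic selector
(Theorem~\ref{thm:pool}), and Section~\ref{sec:lower} proves the lower bound for
arbitrary codes (Theorem~\ref{thm:lower}). Section~\ref{sec:concl} concludes
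with the gaps that remain.

\section{Preliminaries}
\label{sec:prelim}

In this section, we define rateless authentication codes and selectors, and we
state two results from the literature. Logarithms are to base two,
$[n]=\{1,\ldots,n\}$, and $0<\eps\leq1$. The largest tag length $T$ may be
infinite unless it appears in a bound.

\subsection{Rateless Authentication}

The key is a stream of independent uniform bits. A \emph{rateless authentication
code} assigns to each source $\sv\in\Ftwo^{l_s}$ tag bits
$\tau_1(\sv),\tau_2(\sv),\ldots$, where $\tau_t(\sv)$ is a function of $\sv$ and
the first $L(t)$ key bits, and $L$ is nondecreasing. Write
$\tau^t=(\tau_1,\ldots,\tau_t)$. The impersonation and substitution
probabilities at length $t$ are
\begin{equation}
\PI(t):=\max_{\sv,u}\Pr\{\tau^t(\sv)=u\},\qquad
\PS(t):=\max_{\sv\neq\sv',\,u,u'}\Pr\{\tau^t(\sv')=u'\mid\tau^t(\sv)=u\},
\end{equation}
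where only conditions of positive probability are considered. These are the
worst-case definitions used in \cite{lm}. Averaging over $u$ gives
$\PS(t)\geq\PI(t)\geq2^{-t}$. We call $L(t)-2t$ the \emph{overhead} at length
$t$.

\subsection{Faithful Selectors}

A \emph{selector} on $[n]$ is a sequence of public maps
$I_t:\{0,1\}^{K(t)}\to[n]$, $t\leq T$, with $K$ nondecreasing. All of them are
applied to prefixes of one stream of uniform selection bits. We write
$D(t)=K(t)-t$. For $A\subseteq[n]$, let $p(A):=\max\{1/2,|A|/n\}$. For sets
$A_1,A_2,\ldots\subseteq[n]$, we define $\Phi_0:=1$ and
\begin{equation}
\Phi_t:=\frac{\Pr\{I_1\in A_1,\ldots,I_t\in A_t\}}{p(A_1)\cdots p(A_t)}.
\label{eq:Phi}
\end{equation}
A string of selection bits \emph{survives to time $t$} if it satisfies the event
in the numerator. A \emph{half-set} is a subset of $[n]$ of size $n/2$.

\begin{definition}[Faithful selector]
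A selector is \emph{$\eps$-faithful} if $\Phi_t\leq1+\eps$ for all $t\leq T$ and
all $A_1,\ldots,A_t\subseteq[n]$.
\end{definition}

This definition also applies to a single map $\{0,1\}^k\to[n]^b$, with $T=b$ and
$K(t)=k$.

\subsection{Samplers and Expanders}

\begin{fact}[{\cite[Cor.~7.3]{rvw}, see also \cite[Thm.~11]{xz}}]
\label{fact:sampler}
Fix $\alpha>0$. For all $m\geq1$ and $0<2\beta\leq\eta<1$, there is a map from
seeds of at most $m+(1+\alpha)\log(1/\beta)+O(1)$ bits to lists of
$N=\mathrm{poly}(1/\eta,\log(1/\beta))$ points of $\{0,1\}^m$, computable in time
$\mathrm{poly}(m,N)$, with the following property. For every
$B\subseteq\{0,1\}^m$, the fraction of the list that lies in $B$ is within
$\eta$ of $|B|/2^m$, except with probability $\beta$ over the seed.
\end{fact}

We may take $N$ to be a power of four that does not depend on $m$. To see this,
start with accuracy $\eta/2$ and repeat the list cyclically until it is at least
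$2/\eta$ times longer.

\begin{fact}[{Powers of the Margulis--Gabber--Galil graph \cite[Sec.~8]{hlw}}]
\label{fact:expander}
For every perfect square $V$ and $0<\xi\leq1/2$, there is a $2^d$-regular
undirected multigraph on $V$ vertices, with $d=O(\log(1/\xi))$, whose nontrivial
normalized eigenvalues have absolute value at most $\xi$. Neighbors can be
computed in time $\mathrm{poly}(\log V,d)$.
\end{fact}

\section{The Proposed Constructions}
\label{sec:con}

In this section, we first turn a selector into an authentication code. Then we
present two selectors. The first is drawn at random once, and the second is
deterministic.

\subsection{Common Encoding Framework}

Let $\G_1,\G_2,\ldots\in\Ftwo^{l_s\times n}$ be public encoders, and let
$\rho_t:=\max_{\sv\neq\mathbf0}|2\,\mathrm{wt}(\sv\G_t)/n-1|$ be the imbalance
of $\G_t$. An encoder is \emph{balanced} if its imbalance is zero. Given a
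selector and independent uniform mask bits $z_1,z_2,\ldots$, the tag bits are
\begin{equation}
\tau_t(\sv)=(\sv\G_t)_{I_t}+z_t.
\label{eq:tag}
\end{equation}
Then $L(t)=K(t)+t$, and the overhead is $D(t)$. In \cite{lm}, all $\G_t$ are
equal. The next proposition is the mask cancellation of \cite{lm} in our
notation.

\begin{proposition}[Reduction to faithfulness]
\label{prop:reduce}
The code \eqref{eq:tag} has $\PI(t)=2^{-t}$. If the selector is $\eps$-faithful,
then for all encoders and all $t\leq T$,
\begin{equation}
\PS(t)\leq(1+\eps)\prod_{j\leq t}\frac{1+\rho_j}{2}.
\label{eq:guarantee}
\end{equation}
Conversely, fix a balanced encoder $\G$. If \eqref{eq:guarantee} holds whenever
each $\G_j$ is a column permutation of $\G$, then $\Phi_t\leq1+\eps$ for all
sequences of half-sets.
\end{proposition}

\begin{proof}
The masks make $\tau^t(\sv)$ uniform and independent of the selection bits. A
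substitution with source difference $\tilde\sv\neq\mathbf0$ and tag difference
$\tilde u$ is accepted if and only if
\begin{equation}
I_j\in A_j:=\{i:(\tilde\sv\G_j)_i=\tilde u_j\}\quad\text{for all }j\leq t.
\label{eq:sets}
\end{equation}
Since $p(A_j)\leq(1+\rho_j)/2$, we obtain \eqref{eq:guarantee}. For the converse,
fix $\tilde\sv\neq\mathbf0$ and $\tilde u=\mathbf0$. Permuting the columns of
$\G$ turns $A_j$ into any prescribed half-set.
\end{proof}

\subsection{Tree Selector}

\begin{construction}[Tree selector]
\label{con:tree}
Given $K$, draw the labels $I_t(y)\in[n]$ independently and uniformly for all
$t\leq T$ and $y\in\{0,1\}^{K(t)}$. The labels are then fixed and published.
\end{construction}

Note that the adversary chooses its attack after seeing the labels. The
probability in \eqref{eq:Phi} is over the selection bits only.

\subsection{Pooled Selector}

The pooled selector works in blocks. Before each block, the selection bits
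consumed so far seed a sampler, which returns a short list of coordinates, called
the pool. Then fresh bits choose positions in the pool through an inner
selector. Old bits can be reused because the probability of a bad pool falls
faster than the probability that a forgery survives. The inner selector is built
from a much shorter pooled selector by the following operation.

\begin{construction}[Chaining]
\label{con:chain}
Let $N$ be a power of four, identify $[N]$ with $\Ftwo^{\log N}$, and let
$S:\{0,1\}^k\to[N]^b$ and $0<\eta\leq1$. Let $\sigma_1,\ldots,\sigma_b$ be a
random walk with uniform start on the graph of Fact~\ref{fact:expander}, with
vertex set $[N]^b$ and $\xi=\eta/(4b)$. For independent uniform
$y_1,\ldots,y_b\in\{0,1\}^k$, the selector $\mathrm{Chain}(S,\eta)$ outputs
\[
[S(y_1)+\sigma_1,\ldots,S(y_b)+\sigma_b]\in[N]^{b^2}.
\]
It uses $bk+b\log N+O(b\log(2b/\eta))$ bits.
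\end{construction}

Now fix constants $\gamma,\eps\in(0,1]$. Block $i\geq1$ consists of the $i^2$
times $t_{i-1}<t\leq t_i$, where
\begin{equation}
t_i=\sum_{j\leq i}j^2,\qquad \eta_i=\frac{\eps}{20i^4},\qquad
\beta_i=\eta_i2^{-t_i},\qquad m_i=\Bigl\lceil\log\frac n{\eta_i}\Bigr\rceil.
\label{eq:params}
\end{equation}
Sampler $i$ is that of Fact~\ref{fact:sampler} with $\alpha=\gamma/8$ and
parameters $m_i,\eta_i,\beta_i$. Its list size $N_i$ is polynomial in $i$ and does
not depend on $n$. Since $t_i-t_{i-1}$ and $\log(1/\eta_i)$ are $o(t_{i-1})$,
there is an integer $C_0=C_0(\gamma,\eps)$ such that, for all $i$ and $n$, its seed
length is at most
\begin{equation}
\lceil\log n\rceil+C_0+(1+\gamma/4)t_{i-1}.
\label{eq:seed}
\end{equation}
Let $i_0\geq3$ be a constant, which is chosen in Section~\ref{sec:pool}.

\begin{construction}[Pooled selector]
\label{con:pool}
The inner selectors $S_i:\{0,1\}^{k_i}\to[N_i]^{i^2}$ and the pooled selectors
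$\mathcal P_n$ on $[n]$ are defined together.
\begin{enumerate}
\item For $i<i_0$, $S_i$ is an $\eta_i$-faithful map with the shortest possible
input, found by exhaustive search. For $i\geq i_0$,
$S_i=\mathrm{Chain}(S,\eta_i)$, where $S$ consists of the first $i$ outputs of
$\mathcal P_{N_i}$. In both cases, an input shorter than
$\lceil(1+\gamma/4)i^2\rceil$ is padded to this length with bits that $S_i$
ignores.
\item The selection stream of $\mathcal P_n$ is cut into $Y_0,Y_1,\ldots$, where
$Y_0$ has $\lceil\log n\rceil+C_0$ bits and $Y_i$ has $k_i$ bits.
\item Pool $i$ is the output of sampler $i$, seeded with a prefix of
$(Y_0,\ldots,Y_{i-1})$. Its entries are reduced modulo $n$ to elements of $[n]$.
\item In block $i$, $\mathcal P_n$ outputs the entries of pool $i$ at the
positions $S_i(Y_i)$.
\end{enumerate}
\end{construction}

The padding and \eqref{eq:seed} ensure that the seed in step~3 is available.
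Also, $t_{i-1}\geq i$ for $i\geq3$. Hence, $S_i$ refers only to
$S_1,\ldots,S_{i-1}$, and the recursion is well founded. Note that $S_i$ does not
depend on $n$.

\section{Analysis of the Tree Selector}
\label{sec:tree}

In this section, we derive a condition on $D$ under which the tree selector is
faithful. We then show that no other selector can do substantially better.

\subsection{A Sufficient Condition}

\begin{lemma}[Uniform control of survivors]
\label{lem:tree}
Let $\mathcal A$ be a family of sequences $(A_t)_{t\leq T}$ with at most
$2^{th_t}$ distinct prefixes of length $t$. Suppose that $h_t>0$ is
nonincreasing, $D$ is nondecreasing, and
$\sum_{t\leq T}\sqrt{h_t2^{-D(t)}}\leq\eps/4$. Then the tree selector has
$\Phi_t\leq1+\eps$ for all sequences in $\mathcal A$ and all $t\leq T$, except
with probability at most
\begin{equation}
\sum_{k\geq0,\;2^k\leq T}(2/e)^{2^{k+1}h_{2^k}}
\label{eq:fail}
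\end{equation}
over the labels.
\end{lemma}

\begin{proof}
Fix a sequence, reveal the labels level by level, and freeze the process
$\Phi_t$ once it exceeds two. Suppose that it is not frozen at time $t-1$, and let
$W=2^{K(t)}\prod_{j\leq t}p(A_j)\geq2^{D(t)}$. The number of $K(t)$-bit strings
that survive to time $t-1$ is
\begin{equation}
R=W\Phi_{t-1}/p(A_t)\leq4W.
\label{eq:R}
\end{equation}
Each of them survives to time $t$ independently with probability at most
$p(A_t)$, and then contributes $1/W$ to $\Phi_t$. Hence, the conditional mean of
$\Phi_t$ is at most $\Phi_{t-1}$. For $\lambda\geq0$, Hoeffding's lemma bounds the
conditional mean of $e^{\lambda(\Phi_t-\Phi_{t-1})}$ by
\[
\exp\bigl(\lambda^2R/(8W^2)\bigr)\leq\exp\bigl(\lambda^22^{-D(t)}/2\bigr).
\]

Now consider the times $2^k\leq t<2^{k+1}$, and let
$\theta_k=2^{k+1}\sqrt{h_{2^k}2^{-D(2^k)}}$. By the maximal inequality for
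nonnegative supermartingales, optimized over $\lambda$, the frozen process exceeds
its value at time $2^k-1$ by more than $\theta_k$ during these times with
probability at most
\[
\exp\bigl(-\theta_k^22^{D(2^k)}/2^{k+1}\bigr)=\exp(-2^{k+1}h_{2^k}).
\]
At most $2^{2^{k+1}h_{2^k}}$ prefixes are relevant to these times. Thus, the union
bound over prefixes and over $k$ gives \eqref{eq:fail}.

The terms $\sqrt{h_t2^{-D(t)}}$ are nonincreasing, so $\theta_k$ is at most four
times their sum over $2^{k-1}<t\leq2^k$. Therefore, $\sum_k\theta_k\leq\eps$.
Outside the exceptional event, every frozen process stays at most
$1+\eps\leq2$, and hence it is never frozen.
\end{proof}

\begin{theorem}[Sufficient condition]
\label{thm:suff}
If $D$ is nondecreasing and
\begin{equation}
\sum_{t\leq T}\sqrt{n2^{-D(t)}}\leq\eps/4,
\label{eq:kraft}
\end{equation}
then the tree selector is $\eps$-faithful with probability at least
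$1-e^{-(n-1)/2}$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:tree} to all sequences, with $h_t=n$. To bound
\eqref{eq:fail}, use $2^{k+1}n\geq2^{k+1}+2(n-1)$, $(2/e)^2<e^{-1/2}$, and
$\sum_{k\geq0}(2/e)^{2^{k+1}}<1$.
\end{proof}

For instance, $D(t)=\log(n/\eps^2)+2\log t+3\log\log(t+1)+O(1)$ serves all
$t\geq1$ at once.

\begin{remark}[Compact description]
\label{rem:compact}
Let $n$ be a power of two. It suffices to verify faithfulness on half-sets,
since $1_A\leq2p(A)\,\E[1_{A'}]$, where $A'$ is a uniform half-set inside $A$ if
$|A|\geq n/2$ and any half-set containing $A$ otherwise. For half-sets,
\eqref{eq:R} shows that the proof inspects at most $2^{D(t)+2}$ labels at level
$t$. Hence, these labels may be the values of a random polynomial of degree less
than $2^{D(t)+2}$ over $\mathbb F_{2^{K(t)+2}}$, truncated to $\log n$ bits, with an
independent polynomial for each level. For the schedule above, $I_t$ then has
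description size and evaluation time $\mathrm{poly}(n,t,1/\eps)$.
\end{remark}

\subsection{A Matching Necessary Condition}

A selector can spread the next index perfectly for one particular sequence of
sets. The main idea of the converse is that it cannot do so for a whole window of
randomly chosen sets. The adversary therefore gains in every window, and the
gains add up.

\begin{lemma}[Gain in one window]
\label{lem:window}
Let $n$ be even, and let $(J_1,\ldots,J_w)\in[n]^w$ be a function of a uniform
element of a set of size $M\leq n^w/2$. Then there are half-sets
$A_1,\ldots,A_w$ with
\[
2^w\Pr\{J_1\in A_1,\ldots,J_w\in A_w\}\geq1+\frac{\min\{1,\sqrt{n/M}\}}{4w\,3^w}.
\]
\end{lemma}

\begin{proof}
Let $\mu_k$ be the law of $(J_1,\ldots,J_k)$, let $U$ be uniform on $[n]$, and put
$\nu_k=\mu_k-\mu_{k-1}\otimes U$. The support of $\mu_w$ covers at most half of
$[n]^w$, so $1\leq\|\mu_w-U^{\otimes w}\|_1\leq\sum_k\|\nu_k\|_1$. Fix $k$ with
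$\|\nu_k\|_1\geq1/w$. For $i\in[n]$, let $q_i=\Pr\{J_k=i\}$, and let $a_i$ be the
mass of the positive part of $\nu_k(\cdot,i)$. Since $\nu_k$ has total mass zero,
$\sum_ia_i\geq1/(2w)$. Also, $a_i\leq q_i$, and this positive part is supported on
at most $Mq_i$ points.

Choose $A_1,\ldots,A_{k-1}$ as independent uniform half-sets, and define
\[
X_i=\sum_{x\in[n]^{k-1}}\nu_k(x,i)\prod_{j<k}2\cdot1_{A_j}(x_j).
\]
If $q_i\geq2/n$, then $\E|X_i|\geq\E X_i=q_i-1/n\geq a_i/2$. If $0<q_i<2/n$, then
Lemma~\ref{lem:khintchine} in Appendix~\ref{app:khintchine} and the
Cauchy--Schwarz inequality give
\[
\E|X_i|\geq3^{1-k}\|\nu_k(\cdot,i)\|_2\geq3^{1-k}\frac{a_i}{\sqrt{Mq_i}}
\geq3^{-w}a_i\sqrt{n/M}.
\]
Summing over $i$, we have
$\sum_i\E|X_i|\geq\min\{1,\sqrt{n/M}\}/(2w\,3^w)$.

Let $A_k$ consist of the $n/2$ indices with the largest $X_i$, and let $c$ be a
median of the $X_i$. Since $\sum_iX_i=0$, we have $n|c|\leq\sum_i|X_i-c|$, and
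hence
\[
2\sum_{i\in A_k}X_i=\sum_i|X_i-c|\geq\frac12\sum_i|X_i|.
\]
Write $\Psi_j=2^j\Pr\{J_1\in A_1,\ldots,J_j\in A_j\}$. Then
$\Psi_k=\Psi_{k-1}+2\sum_{i\in A_k}X_i$ and $\E\Psi_{k-1}=1$. Thus, $\Psi_k$ meets
the claimed bound for some choice of the sets. For each $j>k$, either a given
half-set or its complement gives $\Psi_j\geq\Psi_{j-1}$.
\end{proof}

\begin{theorem}[Necessary condition]
\label{thm:nec}
Let $n\geq4$ be even, let $a\geq1$ be an integer, and put $w=2a+2$. Suppose that
$D$ is nondecreasing and $D(t)\leq a\log n$ for $t\leq T$. If a selector has
$\Phi_t\leq1+\eps$ for all $t\leq T$ and all half-sets, then
\begin{equation}
\sum_{t=w}^{T}\min\Bigl\{1,\sqrt{n2^{-D(t)}}\Bigr\}\leq4w^26^w\eps.
\label{eq:nec}
\end{equation}
\end{theorem}

\begin{proof}
Let $f(t)$ denote the summand. We choose half-sets $w$ at a time. Suppose that
$A_1,\ldots,A_s$ have been chosen with $\Phi_s\geq1$, and that $s+w\leq T$. The
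number of $K(s+w)$-bit strings that survive to time $s$ is
\[
M=2^{K(s+w)-s}\Phi_s\leq2^{w+1}2^{D(s+w)}\leq2^{w+1}n^a\leq n^w/2,
\]
where the last step uses $2^{w+2}=4^{a+2}\leq n^{a+2}$. Apply
Lemma~\ref{lem:window} to $(I_{s+1},\ldots,I_{s+w})$ on this set of strings. It
gives half-sets with
\[
\Phi_{s+w}\geq\Phi_s\Bigl(1+\frac{f(s+w)}{4w\,6^w}\Bigr)
\geq\Phi_s+\frac{f(s+w)}{4w\,6^w}.
\]
Starting from $s=0$, we obtain $\sum_{j\geq1,\,jw\leq T}f(jw)\leq4w\,6^w\eps$.
Since $f$ is nonincreasing, the sum in \eqref{eq:nec} is at most $w$ times this
sum.
\end{proof}

\begin{corollary}[Optimal overhead of universal selectors]
\label{cor:optimal}
Fix an integer $a\geq1$. Let $n\geq4$ be even, let $T$ exceed a constant that
depends only on $a$, and let $T/\eps\leq n^a$. Then the least value of
$\max_{t\leq T}D(t)$ over all $\eps$-faithful selectors is
\[
\log n+2\log(T/\eps)+O_a(1).
\]
\end{corollary}

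\begin{proof}
The constant $D=\lceil\log(16nT^2/\eps^2)\rceil$ satisfies \eqref{eq:kraft}. For
the lower bound, pad $K$ so that $D(t)$ equals its maximum $D$ for all $t$. If
$D>(2a+1)\log n$, then $2^D\geq nT^2/\eps^2$. Otherwise, Theorem~\ref{thm:nec}
with $2a+1$ in place of $a$ gives $T\min\{1,\sqrt{n2^{-D}}\}=O_a(\eps)$. For large
$T$, the minimum cannot equal one, and the bound follows.
\end{proof}

By Proposition~\ref{prop:reduce}, the lower bound already applies to selectors
that tolerate every re-interleaving of one balanced code between tag bits.

\subsection{One Fixed Code}

If the encoder is fixed before the labels are drawn, then the overhead depends on
$l_s$ and not on $n$.

\begin{corollary}[Tree selector for one code]
\label{cor:onecode}
Let all $\G_t$ equal one encoder $\G$ with imbalance $\rho$, and let
$D(t)=\lceil\log(64T(l_s+T)/\eps^2)\rceil$. With probability at least
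$1-e^{-l_s/2}$, the tree selector gives $\PS(t)\leq(1+\eps)((1+\rho)/2)^t$ for all
$t\leq T$.
\end{corollary}

\begin{proof}
The sequences \eqref{eq:sets} have at most $2^{l_s+t}$ prefixes of length $t$.
Apply Lemma~\ref{lem:tree} with $h_t=1+l_s/t$, for which
$\sum_{t\leq T}\sqrt{h_t}\leq2\sqrt{T(l_s+T)}$ and
$2^{k+1}h_{2^k}=2^{k+1}+2l_s$.
\end{proof}

This also covers unbalanced channel codes if each tag bit may combine a few
coordinates. Given a code of relative distance $\delta$, let
$r=\lceil\ln(T/\eps)/\delta\rceil$. As in \cite{nn}, form the code whose
coordinates are the sums $\sum_{j\leq r}b_jc_{i_j}$, indexed by
$(i_1,\ldots,i_r)\in[n]^r$ and $b\in\Ftwo^r$. Its imbalance is at most
$(1-\delta)^r\leq\eps/T$. Hence, Corollary~\ref{cor:onecode} gives
$\PS(t)\leq e^{2\eps}2^{-t}$ with the same key length.

\subsection{Comparison of Key Lengths}

\begin{remark}[A single tag length]
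\label{rem:fixed}
If only the length $t$ is needed, draw $2^{t+D}$ independent uniform tuples in
$[n]^t$ and let the key choose one. For given sets, the Chernoff bound gives
$\Phi_t>1+\eps$ with probability at most $\exp(-\eps^22^D/3)$. Hence,
$2^D\geq3nt/\eps^2$ suffices for all encoders, and $2^D\geq3(l_s+t)/\eps^2$
suffices for one code. Thus, in the range of Corollary~\ref{cor:optimal}, a
universal selector pays at least $\log T-O_a(1)$ bits for being rateless.
\end{remark}

For a numerical comparison, consider the BCH-dual example of \cite{lm}, with
$n=2^{16}$, $l_s=64$, $\rho\leq3/128$, and $T=67$. The independent selector reaches
$\PS\leq2^{-64}$ with $1072$ selection bits. With $\eps=1/2$, the bound
\eqref{eq:guarantee} still meets this target. Theorem~\ref{thm:suff} then needs
$67+35=102$ selection bits, and Corollary~\ref{cor:onecode} needs $67+22=89$. The
price is a large public description, which motivates the deterministic
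construction.

\section{Analysis of the Pooled Selector}
\label{sec:pool}

In this section, we show that Construction~\ref{con:pool} is faithful and bound
its key length. We begin with chaining, which turns a factor two per piece into a
factor close to one overall.

\begin{lemma}[Chaining removes the loss]
\label{lem:chain}
If $S$ is $1$-faithful, then $\mathrm{Chain}(S,\eta)$ is $\eta$-faithful.
\end{lemma}

\begin{proof}
Since $p([N])=1$, it suffices to bound $\Phi_{b^2}$. Let $B_j\subseteq[N]^b$ be the
product of the sets for the $j$th piece, and let $P_j$ be the product of their
$p$-values. Define $X_j(\sigma)=\Pr_y\{S(y)+\sigma\in B_j\}/P_j$. A translate of
$B_j$ is a product of sets of the same sizes, so $0\leq X_j\leq2$. For uniform
$\sigma$, the point $S(y)+\sigma$ is uniform, so $\E X_j\leq1$.

We work in $L^2$ of the uniform measure on $[N]^b$. Let $H_j$ be multiplication by
$\sqrt{X_j}$, so that $\|H_j\|\leq\sqrt2$ and $\|H_j\mathbf1\|\leq1$. The walk
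operator $\Gamma$ is the projection onto the constants plus an operator of norm at
most $\xi$. Hence, $\|H_j\Gamma H_{j+1}\|\leq1+2\xi$, and
\[
\Phi_{b^2}=\E\prod_jX_j(\sigma_j)
=\bigl\langle H_1\mathbf1,(H_1\Gamma H_2)\cdots(H_{b-1}\Gamma H_b)H_b\mathbf1\bigr\rangle
\leq e^{2b\xi}=e^{\eta/2}\leq1+\eta.
\]
\end{proof}

\begin{theorem}[Deterministic rateless selector]
\label{thm:pool}
For all constants $\gamma,\eps\in(0,1]$, there are constants $i_0$ and $C$ such
that, for every $n\geq2$, the selector $\mathcal P_n$ is $\eps$-faithful with
$T=\infty$, and
\[
K(t)\leq\log n+(1+\gamma)t+C\qquad\text{for all }t\geq1.
\]
The index $I_t$ is computable deterministically from the selection bits in time
$\mathrm{poly}(\log n,t)$.
\end{theorem}

\begin{proof}
\emph{Faithfulness:} We show by induction on $i$ that $S_i$ is $\eta_i$-faithful
and that, for every $n$, the first $i$ blocks of $\mathcal P_n$ are
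$\eps$-faithful. For $i<i_0$, the map $S_i$ exists by Theorem~\ref{thm:suff}. For
$i\geq i_0$, the first $i$ outputs of $\mathcal P_{N_i}$ lie in its first $i-1$
blocks. They are therefore $1$-faithful, and Lemma~\ref{lem:chain} applies.

Now fix $n$ and the sets $A_t$. The preimage of $A_t$ under reduction modulo $n$
has density at most $|A_t|/n+\eta_i$ in $\{0,1\}^{m_i}$. Call pool $i$ \emph{bad}
if, for some $t$ in block $i$, more than a fraction $|A_t|/n+2\eta_i$ of its
entries lie in $A_t$. The seed of the pool is uniform when we do not condition on
survival. Hence, the pool is bad with probability at most $i^2\beta_i$.

Both pool $i$ and survival to time $t_{i-1}$ are determined by
$(Y_0,\ldots,Y_{i-1})$, which is independent of $Y_i$. If the pool is not bad, the
set $A_t'\subseteq[N_i]$ of positions whose entries lie in $A_t$ satisfies
$p(A_t')\leq(1+4\eta_i)p(A_t)$. In this case, we apply the faithfulness of $S_i$ to
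the sets $A_t'$. If the pool is bad, we count the string as a survivor. Since
$\prod_{t\leq t_i}p(A_t)\geq2^{-t_i}$ and $2^{t_i}\beta_i=\eta_i$, this gives
\begin{equation}
\Phi_{t_i}\leq(1+\eta_i)(1+4\eta_i)^{i^2}\Phi_{t_{i-1}}+i^2\eta_i
\leq e^{5i^2\eta_i}\Phi_{t_{i-1}}+i^2\eta_i.
\label{eq:rec}
\end{equation}
The same inequality holds for the earlier blocks, and
$\sum_jj^2\eta_j=\eps\pi^2/120<\eps/12$. Thus,
$\Phi_{t_i}\leq e^{5\eps/12}(1+\eps/12)\leq e^{\eps/2}\leq1+\eps$. A time inside
block $i$ is covered by taking the remaining sets of the block to be $[n]$.

\emph{Key length:} In this part, implied constants may depend on $\gamma$ and
$\eps$, but not on $i_0$ or $n$. For $i<i_0$, Theorem~\ref{thm:suff} gives an
$\eta_i$-faithful map with $i^2+\lceil\log(16N_ii^4/\eta_i^2)\rceil$ input bits.
Hence, $k_i\leq(1+\gamma/4)i^2+C_1\log(2i)$ for a constant $C_1\geq1$ that does not
depend on $i_0$. We claim that, if $i_0$ is large, then
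\begin{equation}
k_i\leq\kappa_ii^2+C_1\log(2i)\quad\text{for all }i,\qquad
\kappa_i:=1+\frac\gamma2-\frac\gamma{4\sqrt i}.
\label{eq:ki}
\end{equation}
Since $\kappa_i\geq1+\gamma/4$, this holds for $i<i_0$ and whenever the input of
$S_i$ is padded. Otherwise, let $j<i$ be the least index with $t_j\geq i$. Then
$j=O(i^{1/3})$ and $t_j\leq i+j^2$. By induction and the monotonicity of
$\kappa$, the first $i$ outputs of $\mathcal P_{N_i}$ use
\[
\log N_i+C_0+\sum_{j'\leq j}k_{j'}\leq\kappa_ji+O(i^{2/3})
\]
bits. Then Construction~\ref{con:chain} gives $k_i\leq\kappa_ji^2+O(i^{5/3})$. For
large $i$, we have $\kappa_i-\kappa_j=\Omega(i^{-1/6})$, and hence
$k_i\leq\kappa_ii^2$. We fix $i_0$ so that this holds for all $i\geq i_0$, which
proves \eqref{eq:ki}. A time $t$ in block $i$ has $i=O(t^{1/3})$ and
$t_i\leq t+i^2$. Therefore,
\[
K(t)=\lceil\log n\rceil+C_0+\sum_{j\leq i}k_j
\leq\log n+(1+\gamma/2)t+O(t^{2/3})\leq\log n+(1+\gamma)t+C.
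\]

\emph{Running time:} The maps $S_i$ with $i<i_0$ form a table of constant size.
Apart from this table, computing $I_t$ takes one sampler evaluation, at most $i$
steps of a walk, and one output of $\mathcal P_{N_i}$ at a time at most
$i=O(t^{1/3})$, which lies in an earlier block. Each level of this recursion takes
polynomial time, and there are at most $i$ levels.
\end{proof}

\begin{corollary}[Explicit rateless authentication]
\label{cor:explicit}
For constants $\gamma,\eps\in(0,1]$ and all $l_s$ and $T$, there is a rateless
authentication code, constructed and evaluated deterministically in time
$\mathrm{poly}(l_s,T)$, such that for all $t\leq T$,
\[
\PI(t)=2^{-t},\qquad\PS(t)\leq e^{2\eps}2^{-t},\qquad
L(t)\leq(2+\gamma)t+\log l_s+3\log T+O(1).
\]
\end{corollary}

\begin{proof}
By \cite{abnnr}, there are explicit binary linear codes of dimension $l_s$,
imbalance at most $\rho$, and length $O(l_s/\rho^3)$. Take $\rho=\eps/T$, and apply
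Theorem~\ref{thm:pool} and Proposition~\ref{prop:reduce}.
\end{proof}

Note that the coefficient of $t$ cannot be less than two. Indeed, some pair of tags
for two given sources has probability at least $2^{-L(t)}$, so
$2^{-L(t)}\leq\PI(t)\PS(t)$.

\section{A Lower Bound for All Rateless Authentication Codes}
\label{sec:lower}

Theorem~\ref{thm:nec} concerns selectors and uses the freedom to change the
encoder. In this section, we drop both restrictions. Each tag length has to use up
part of the tolerance $\eps$, and we show that the amounts used by different tag
lengths accumulate.

For matrices, all products and powers in this section are entrywise, a scalar
stands for that multiple of the all-ones matrix, and $A\succeq B$ means that $A-B$
is positive semidefinite. The following lemma is proved in
Appendix~\ref{app:kernel}.

\begin{lemma}[A kernel for one level]
\label{lem:kernel}
Let $g$ be the Gram matrix of unit vectors in $\mathbb R^M$, let $j$ be an integer
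with $1\leq j\leq M/2$, and put $\zeta=\frac12\sqrt{j/M}$ and
$Q=g^{2j}(g+\zeta)^2$. Then the entries of $Q$ lie in $[0,4]$,
$Q\succeq\zeta^{6j}$, and $(g-\zeta)Q\succeq\zeta^{6j}$.
\end{lemma}

\begin{theorem}[The cost of being rateless]
\label{thm:lower}
Let $T$ exceed an absolute constant, and let $l_s\geq T^3$ and
$1/T\leq\eps\leq1$. Every rateless authentication code with
$\PS(t)\leq(1+\eps)2^{-t}$ for all $t\leq T$ satisfies
\[
\max_{t\leq T}\,(L(t)-2t)\geq\log l_s+2\log(1/\eps)+\log\log T-19.
\]
\end{theorem}

\begin{proof}
Put $\theta=2^{-9}$ and $\Lambda=\theta l_s\log T/(1024\eps^2)$, so that the claimed
bound is $\log\Lambda$. Suppose that it fails. After padding the key, we may assume
that $L(t)=2t+D$ for all $t\leq T$, where $D$ is the integer with
$\Lambda/2<2^D\leq\Lambda$.

\emph{Step 1: One vector for each source and level.} For each source $\sv$, let
$B_\sv$ be the event that $\tau^T(\sv)$ takes a fixed most likely value. Then
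$\Pr B_\sv\geq2^{-T}$. In $L^2$ of the uniform key, the functions
$v_\sv=1_{B_\sv}/\Pr B_\sv$ have mean one and satisfy
\[
\|v_\sv\|^2\leq2^T,\qquad
\langle v_\sv,v_{\sv'}\rangle\leq2^T\PS(T)\leq1+\eps\quad(\sv\neq\sv').
\]
Let $v_{\sv,t}$ be the conditional expectation of $v_\sv$ given the first $L(t)$ key
bits, with $v_{\sv,0}=1$. Write
$v_{\sv,t}-v_{\sv,t-1}=\sqrt{r_t(\sv)}\,\mathbf e_{\sv,t}$, where
$\mathbf e_{\sv,t}$ is a unit vector in the space of functions of these bits. This
space has dimension $M_t=4^t2^D$. Let
$g_t(\sv,\sv')=\langle\mathbf e_{\sv,t},\mathbf e_{\sv',t}\rangle$. Differences at
distinct levels are orthogonal, so $\sum_tr_t(\sv)<2^T$ and
\begin{equation}
\sum_{t\leq T}\sqrt{r_t(\sv)r_t(\sv')}\,g_t(\sv,\sv')\leq\eps\qquad(\sv\neq\sv').
\label{eq:inner}
\end{equation}
The function $v_{\sv,t}$ vanishes unless $\tau^t(\sv)$ equals a prescribed prefix.
This event has probability at most $\PI(t)\leq2^{1-t}$. Hence, the Cauchy--Schwarz
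inequality gives $1+\sum_{j\leq t}r_j(\sv)=\|v_{\sv,t}\|^2\geq2^{t-1}$.

By the pigeonhole principle, there is a set $\mathcal X$ of at least $2^{l_s-T^2}$
sources on which each $\bar r_t:=\lfloor r_t(\sv)\rfloor$ is constant. For
$t\geq5$, we have
\begin{equation}
\sum_{j\leq t}\bar r_j\geq2^{t-1}-1-t\geq2^{t-2}.
\label{eq:mass}
\end{equation}
From now on, all matrices are indexed by $\mathcal X$.

\emph{Step 2: Parameters.} Define
\[
j_t=\Bigl\lceil\frac{\theta l_s}{t^2\log T}\Bigr\rceil,\qquad
\zeta_t=\frac12\sqrt{j_t/M_t}.
\]
For large $T$, the assumption $l_s\geq T^3$ gives
$j_t\leq2\theta l_s/(t^2\log T)$. Also, $M_t>2\Lambda\geq\theta l_s\log T/512$, and
hence $j_t\leq M_t/2$. Since $\zeta_{t+1}\leq\zeta_t/2$, summation by parts and
\eqref{eq:mass} give, for large $T$,
\begin{equation}
\sum_{t\leq T}\bar r_t\zeta_t\geq\sum_{t=5}^T2^{t-3}\zeta_t
=\frac1{16}\sum_{t=5}^T\sqrt{j_t2^{-D}}
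\geq\frac{2\eps}{\log T}\sum_{t=5}^T\frac1t\geq\eps.
\label{eq:gain}
\end{equation}
Furthermore, $\zeta_t^{-2}\leq4^tt^2\log^2T/(256\eps^2)\leq4^tt^2T^4$, so
$\log(1/\zeta_t)\leq2t+2\log T$. Therefore, $\Pi:=\prod_t\zeta_t^{6j_t}$ satisfies
\begin{equation}
\log\frac1\Pi\leq24\theta l_s\sum_{t\leq T}\Bigl(\frac1{t\log T}+\frac1{t^2}\Bigr)
\leq72\theta l_s<\frac{l_s}4.
\label{eq:cost}
\end{equation}

\emph{Step 3: Combining the levels.} Let $Q_t$ be the matrix of
Lemma~\ref{lem:kernel} for $g_t$ and $j_t$. Let $R_t$ be the positive semidefinite
matrix with entries $\sqrt{r_t(\sv)r_t(\sv')}\geq\bar r_t$, and define
\[
F=\Bigl(\sum_{t\leq T}R_t(g_t-\zeta_t)\Bigr)\prod_{t\leq T}Q_t.
\]
By \eqref{eq:inner} and \eqref{eq:gain}, the off-diagonal entries of $F$ are
nonpositive. Its diagonal entries are at most $2^T4^T$. Hence, the sum of all its
entries is at most $8^T|\mathcal X|$.

On the other hand, the $t$th term of $F$ is the product of $R_t$,
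$(g_t-\zeta_t)Q_t$, and the matrices $Q_{t'}$ with $t'\neq t$. Thus,
Lemma~\ref{lem:kernel} and the Schur product theorem give
$F\succeq\Pi\sum_tR_t$. The sum of the entries of $F$ is therefore at least
$\Pi|\mathcal X|^2\sum_t\bar r_t\geq\Pi|\mathcal X|^2$. Comparing the two bounds and
using \eqref{eq:cost}, we obtain
\[
l_s-T^2\leq\log|\mathcal X|\leq3T+l_s/4.
\]
For large $T$, this contradicts $l_s\geq T^3$.
\end{proof}

Under the assumptions of Theorem~\ref{thm:lower}, apply Remark~\ref{rem:fixed} to the
balanced first-order Reed--Muller subcode of dimension $l_s$. It shows that each
single tag length $t\leq T$ can be served with overhead $\log(l_s/\eps^2)+O(1)$.
Corollary~\ref{cor:onecode} on the same code serves all of them with overhead
$\log(l_s/\eps^2)+\log T+O(1)$. Hence, the optimal rateless overhead exceeds
$\log(l_s/\eps^2)$ by an amount between $\log\log T-O(1)$ and $\log T+O(1)$. This
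separation is asymptotic, and we have not optimized its constants.

\section{Conclusion}
\label{sec:concl}

In this paper, we show that masked coordinate selection can serve all tag lengths
and all encoders with two key bits per tag bit and a logarithmic overhead. For even
$n$, large $T$, and $T/\eps$ polynomial in $n$, we determine this overhead up to an
additive constant. We also give a deterministic polynomial-time selector whose key
rate is arbitrarily close to the optimum, and we prove that, for long sources, no
rateless code stays within a constant of the best fixed-length key lengths. Two
gaps remain. For arbitrary authentication codes, the cost of being rateless is only
located between $\log\log T$ and $\log T$. Also, our deterministic selector has an
extra overhead of $\gamma t$ and large constants, and it is open whether
\eqref{eq:kraft} can be met efficiently without public randomness.

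\appendices

\section{A Khintchine Inequality for Half-Sets}
\label{app:khintchine}

\begin{lemma}
\label{lem:khintchine}
Let $n$ be even, $k\geq0$, and $v:[n]^k\to\mathbb R$. For independent uniform
half-sets $A_1,\ldots,A_k$, we have
\[
\E\Bigl|\sum_xv(x)\prod_{j\leq k}2\cdot1_{A_j}(x_j)\Bigr|\geq3^{-k}\|v\|_2.
\]
\end{lemma}

\begin{proof}
The case $k=0$ is trivial. For $k=1$, put $c=\sum_xv(x)$ and $u=v-c/n$. Generate
$A_1$ by drawing a uniform perfect matching of $[n]$ and taking a random element of
each pair. Then the sum equals $c+Z$, where
$Z=\sum_{\{x,x'\}}\pm(u(x)-u(x'))$ has independent uniform signs. By symmetry,
$\E|c+Z|\geq\max\{|c|,\E|Z|\}$.

Let $V=\sum_{\{x,x'\}}(u(x)-u(x'))^2$. Then $V\leq2\|u\|_2^2$ and
$\E V=\frac n{n-1}\|u\|_2^2$, so $\E\sqrt V\geq\|u\|_2/\sqrt2$. The Khintchine
inequality $\E|\sum_i\pm a_i|\geq\|a\|_2/\sqrt2$ \cite{szarek} now gives
$\E|Z|\geq\|u\|_2/2$. Hence, $\|v\|_2\leq|c|+\|u\|_2\leq3\,\E|c+Z|$.

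For $k>1$, let $Z_y$ be the corresponding sum for the slice $v(y,\cdot)$ and the
sets $A_2,\ldots,A_k$. Apply the case $k=1$ conditionally on these sets. By the
convexity of the norm and induction, the left-hand side is at least
\[
\tfrac13\E\|(Z_y)_y\|_2\geq\tfrac13\|(\E|Z_y|)_y\|_2\geq3^{-k}\|v\|_2.
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:kernel}}
\label{app:kernel}

\begin{proof}
We first show that, for every integer $i\geq0$,
\begin{equation}
g^{2i+2}\succeq\frac{2i+1}{M+2i}\,g^{2i}.
\label{eq:welch}
\end{equation}
Equip the polynomials in $z\in\mathbb R^M$ with the inner product in which the
monomials are orthogonal and $\|z^{\mathbf a}\|^2=\mathbf a!$. Then
$\langle(\mathbf e\cdot z)^d,(\mathbf e'\cdot z)^d\rangle
=d!\,(\mathbf e\cdot\mathbf e')^d$, and the adjoint of the Laplacian $\Delta$ is
multiplication by $|z|^2$. For $q$ homogeneous of degree $d$, we have
$\Delta(|z|^2q)=|z|^2\Delta q+(2M+4d)q$, and hence
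\[
\bigl\||z|^2q\bigr\|^2=\|\Delta q\|^2+(2M+4d)\|q\|^2.
\]
Thus, the squared norm $\lambda_d$ of $\Delta$ on homogeneous polynomials of degree
$d$ satisfies $\lambda_0=0$ and $\lambda_{d+2}\leq\lambda_d+2M+4d$. This gives
$\lambda_d\leq d(M+d-2)$ for even $d$.

Let $\mathbf e_x$ be the given unit vectors, let $c$ be a real vector, and put
$d=2i+2$ and $q=\sum_xc_x(\mathbf e_x\cdot z)^d$. Then
$\Delta q=d(d-1)\sum_xc_x(\mathbf e_x\cdot z)^{d-2}$. The inequality
$\|\Delta q\|^2\leq\lambda_d\|q\|^2$ gives
\[
d^2(d-1)^2(d-2)!\sum_{x,x'}c_xc_{x'}g(x,x')^{d-2}
\leq d(M+d-2)\,d!\sum_{x,x'}c_xc_{x'}g(x,x')^d,
\]
which is \eqref{eq:welch}.

Since $2j\leq M$ and $\zeta<1/2$, iterating \eqref{eq:welch} gives
\[
g^{2j}\succeq\frac{j!}{(2M)^j}\geq\Bigl(\frac{2\zeta^2}e\Bigr)^j\geq\zeta^{3j}.
\]
Also, \eqref{eq:welch} with $i=j$ gives $g^{2j+2}\succeq4\zeta^2g^{2j}$. By the
Schur product theorem, we obtain
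\[
Q\succeq\zeta^2g^{2j},\qquad
(g-\zeta)Q=(g+\zeta)(g^{2j+2}-\zeta^2g^{2j})\succeq3\zeta^3g^{2j}.
\]
Both right-hand sides are $\succeq\zeta^{3j+3}\geq\zeta^{6j}$. Finally, the bounds on
the entries of $Q$ follow from $|g|\leq1$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{gms} E.~N. Gilbert, F.~J. MacWilliams, and N.~J.~A. Sloane, ``Codes which
detect deception,'' \emph{Bell Syst. Tech. J.}, vol.~53, 1974.
\bibitem{simmons} G.~J. Simmons, ``Authentication theory/coding theory,'' in
\emph{Proc. CRYPTO}, 1984.
\bibitem{wc} M.~N. Wegman and J.~L. Carter, ``New hash functions and their use in
authentication and set equality,'' \emph{J. Comput. Syst. Sci.}, vol.~22, 1981.
\bibitem{lm} H.-P. Liu and H.~Mahdavifar, ``Code-based message authentication with
statistical guarantees via coordinate selection and masking,'' arXiv:2611.31178,
2026.
\bibitem{mnt} Y.~Mansour, N.~Nisan, and P.~Tiwari, ``The computational complexity
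of universal hashing,'' \emph{Theor. Comput. Sci.}, vol.~107, 1993.
\bibitem{bjks} J.~Bierbrauer, T.~Johansson, G.~Kabatianskii, and B.~Smeets, ``On
families of hash functions via geometric codes and concatenation,'' in
\emph{Proc. CRYPTO}, 1993.
\bibitem{krawczyk} H.~Krawczyk, ``New hash functions for message
authentication,'' in \emph{Proc. EUROCRYPT}, 1995.
\bibitem{tashma} A.~Ta-Shma, ``Explicit, almost optimal, epsilon-balanced
codes,'' in \emph{Proc. STOC}, 2017.
\bibitem{gn} P.~Gemmell and M.~Naor, ``Codes for interactive authentication,'' in
\emph{Proc. CRYPTO}, 1993.
\bibitem{nn} J.~Naor and M.~Naor, ``Small-bias probability spaces: Efficient
constructions and applications,'' \emph{SIAM J. Comput.}, vol.~22, 1993.
\bibitem{hmz} J.-T. Hsieh, S.~Mohanty, and R.~Y. Zhang, ``Explicit almost-optimal
$\varepsilon$-balanced codes via free expander walks,'' arXiv:2601.12606, 2026.
\bibitem{aks} M.~Ajtai, J.~Koml\'os, and E.~Szemer\'edi, ``Deterministic
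simulation in LOGSPACE,'' in \emph{Proc. STOC}, 1987.
\bibitem{rvw} O.~Reingold, S.~Vadhan, and A.~Wigderson, ``Entropy waves, the
zig-zag graph product, and new constant-degree expanders and extractors,'' in
\emph{Proc. FOCS}, 2000; full version ECCC TR01-018.
\bibitem{xz} Z.~Xun and D.~Zuckerman, ``Near-optimal averaging samplers and matrix
samplers,'' arXiv:2411.10870, 2024.
\bibitem{iz} R.~Impagliazzo and D.~Zuckerman, ``How to recycle random bits,'' in
\emph{Proc. FOCS}, 1989.
\bibitem{nz} N.~Nisan and D.~Zuckerman, ``Randomness is linear in space,''
\emph{J. Comput. Syst. Sci.}, vol.~52, 1996.
\bibitem{littlewood} J.~E. Littlewood, ``On bounded bilinear forms in an infinite
number of variables,'' \emph{Quart. J. Math.}, vol.~1, 1930.
\bibitem{welch} L.~R. Welch, ``Lower bounds on the maximum cross correlation of
signals,'' \emph{IEEE Trans. Inf. Theory}, vol.~20, 1974.
\bibitem{dgs} P.~Delsarte, J.-M. Goethals, and J.~J. Seidel, ``Spherical codes and
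designs,'' \emph{Geom. Dedicata}, vol.~6, 1977.
\bibitem{kny} I.~Komargodski, M.~Naor, and E.~Yogev, ``How to share a secret,
infinitely,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018.
\bibitem{promac} F.~Armknecht, P.~Walther, G.~Tsudik, M.~Beck, and T.~Strufe,
``ProMACs: Progressive and resynchronizing MACs for continuous efficient
authentication of message streams,'' in \emph{Proc. ACM CCS}, 2020.
\bibitem{hlw} S.~Hoory, N.~Linial, and A.~Wigderson, ``Expander graphs and their
applications,'' \emph{Bull. Amer. Math. Soc.}, vol.~43, 2006.
\bibitem{abnnr} N.~Alon, J.~Bruck, J.~Naor, M.~Naor, and R.~M. Roth,
``Construction of asymptotically good low-rate error-correcting codes through
pseudo-random graphs,'' \emph{IEEE Trans. Inf. Theory}, vol.~38, 1992.
\bibitem{szarek} S.~J. Szarek, ``On the best constants in the Khinchin
inequality,'' \emph{Studia Math.}, vol.~58, 1976.
\end{thebibliography}

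\end{document}
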